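# The Size of the Free Lunch for Compressible Functions with a Known Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a search algorithm can gain from a bound on description length. Let $h$ be a function on $N$ points, at most half of them optimal, and consider the permutations of $h$ having description length at most $k$. We assume that $k$ is at least twice the description length of $h$ and at least a fixed multiple of $\lg N$. The algorithm knows the histogram of $h$, and only function evaluations are counted. We give a formula, in terms of $k$ and the histogram, for the worst-case cost of deterministic search, correct to within an absolute constant factor for every histogram. For stochastic search we obtain the same precision when the number of optima is bounded or all non-optimal values are equally frequent, and a factor $O(k)$ in general. In particular, one algorithm optimizes every ranking $f$ of the search space in at most $2K(f)+1$ evaluations, where $K$ denotes description length.

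## 1 Introduction

The No Free Lunch theorems [16,19] say that all search algorithms tie when performance is averaged over the permutations of a function. The usual reply is that real problems have short descriptions, while most of their permutations do not. Streeter [18] made this reply precise by showing that a bound on description length breaks the tie. He also pointed out what his argument left open: it does not produce an algorithm that beats random or exhaustive search, and it does not concern a performance measure of the kind used in optimization.

In this paper we measure performance by the number of evaluations needed to find an optimum. We ask, one permutation closure at a time, how much a short description is worth. The answer is simplest when the optimum is unique. Call the set of points sharing a non-optimal value a plateau, and let a plateau of $n$ points cost $\lg(n+1)$ bits. Buy plateaus, largest first, until at least $k$ bits have been spent or no plateau remains. For $k$ in the range stated in the abstract, the number of points bought is, to within a constant factor, the worst-case cost of optimizing the members of the closure that have description length at most $k$.

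Section 2 gives an algorithm based on Bayesian learning. Sections 3 and 4 give lower bounds for deterministic and stochastic search. Section 5 combines these into our main result, the Plateau theorem, and illustrates it. Section 6 lists limitations, and Sect. 7 concludes. We first fix terminology and review earlier results.

### 1.1 Terminology

**Histograms and Plateaus.** Let $X=\{0,\dots,N-1\}$, and let $h$ be an integer-valued function on $X$. The *histogram* of $h$ is the multiset of its $N$ values. Let $H$ be the permutation closure of $h$, that is, the set of all functions on $X$ with this histogram. A *ranking* is a bijection from $X$ to $X$.

The values at or above some fixed threshold are *target values*, and a point having such a value is a *target*. Ordinarily the threshold is the maximum of $h$. Let $a$ be the number of targets. **We assume throughout that $1\le a\le N/2$.**

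Let $y_1,\dots,y_p$ be the remaining values of $h$, ordered so that their multiplicities satisfy $n_1\ge\dots\ge n_p$. The points having value $y_i$ form a *plateau*; no neighborhood structure is involved. Put
$$S_t=n_1+\dots+n_t,\qquad \rho_t=\frac{n_t}{\lg(n_t+1)},$$
with $S_0=0$ and $\rho_{p+1}=0$. Since $n/\lg(n+1)$ is increasing, $\rho_1\ge\dots\ge\rho_p\ge1$. For real $k\ge1$ define
$$\Phi(k)=\max_{1\le t\le p}\min\Big\{k\rho_t,\ \min(a,k)\frac{S_t}{a}\Big\},\qquad
\Psi(k)=\max_{1\le t\le p}\min\Big\{k\rho_t,\ \frac{S_t}{a}\Big\}.$$
Clearly $\Psi(k)\le\Phi(k)\le\min(a,k)\Psi(k)$. Dividing $k$ by a factor $C\ge1$ reduces either quantity by a factor of at most $C$.

**Search Algorithms.** A deterministic search algorithm maps each trace of visited points and observed values to an unvisited point. A stochastic algorithm is a probability distribution over deterministic ones. Algorithms may depend on $H$ and on the threshold. Let $T(A,f)$ be the number of evaluations that $A$ makes on $f$, up to and including the first target. For $F\subseteq H$ define
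$$D(F)=\min_{A\text{ deterministic}}\ \max_{f\in F}T(A,f),\qquad R(F)=\min_{A\text{ stochastic}}\ \max_{f\in F}\mathbf E[T(A,f)].$$
The second quantity is the black-box complexity of Droste, Jansen, and Wegener [8].

**Description Length.** Fix a universal machine $U$ with self-delimiting programs. As in [18], $K(f)$ is the length of a shortest program that computes $f$ on $X$ and reports an error elsewhere. The Solomonoff-Levin distribution $P_U$ satisfies $P_U(f)\ge2^{-K(f)}$ and $\sum_fP_U(f)\le1$ [12]. We write
$$H_k=\{f\in H: K(f)\le k\}.$$

### 1.2 Earlier Results

The baseline is the following consequence of No Free Lunch, due to Igel and Toussaint [11].

**NFL Search Time:** If $f$ is uniform on $H$, every search algorithm needs $(N+1)/(a+1)$ evaluations on average. Random search without replacement needs this many in expectation on each $f\in H$.

Streeter's argument [18] is a count. Restricted to one closure, it reads as follows.

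**Hashing Theorem:** If $K(h)\le k<\lg(|H|+1)-1$, then $H_k$ is not closed under permutation, so some two algorithms differ on $H_k$ under some performance measure.

Results on the size of this difference have mostly been negative. Schumacher, Vose, and Whitley [16] observed that the needle-in-a-haystack functions are compressible and closed under permutation. Droste, Jansen, and Wegener [7] showed that a heuristic which succeeds on one simple function must fail on others that are nearly as simple. Everitt, Lattimore, and Hutter [9] proved that algorithms do differ in expected optimization time under the universal distribution, but that this expectation is linear in $N$ for all of them. We instead fix the histogram and bound the time on each function in terms of its own description length.

The closest positive results come from query learning. Moshkov [14] and Hegedüs [10] bound the cost of identifying a member of a finite class by means of the extended teaching dimension. Amin, Kearns, and Syed [2] show that their haystack dimension determines the cost of maximization to within a factor logarithmic in the size of the class. For $H_k$ that factor is of order $k$, which for rankings is the whole answer.

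## 2 Search by Bayesian Learning

Streeter showed that No Free Lunch holds exactly when a certain form of Bayesian learning is impossible. In this section we turn such learning into a bound on search time.

The idea is a pigeonhole argument. Predict the most probable non-target value at every point. This makes $N$ predictions, while the histogram contains only $N-a$ non-target values, so some value is predicted too often. Testing those predictions must produce a surprise. Each surprise either is a target or halves the weight of the remaining hypotheses, and a function with a short description permits only a few halvings.

Let $P$ assign non-negative weights of total at most 1 to $H$. Call a member of $H$ *consistent* if it agrees with the current trace. The algorithm $A_P$ repeats the following *phase* until it finds a target, breaking ties by a fixed rule.

1. For each $x\in X$, let $g(x)$ be the non-target value $y$ that maximizes the weight of the consistent functions having value $y$ at $x$.
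2. Put $X_i=g^{-1}(y_i)$ and $e_i=|X_i|-n_i$. Note that $\sum_ie_i=a$. Among the $i$ with $e_i\ge1$, choose the one that minimizes the *price*
$$c_i=\min\{\rho_i,\ \max(1,n_i/e_i)\}.$$
3. Evaluate the unvisited $x\in X_i$ that maximizes the weight of the currently consistent functions whose value at $x$ is not $y_i$.
4. If the value obtained is $y_i$, call the evaluation a *confirmation* and return to step 3. Otherwise end the phase.

Once a target has been found, or if the consistent weight becomes zero, $A_P$ visits the remaining points in order.

**Lemma 2.1.** Run $A_P$ on a function $f\in H$ with $P(f)>0$. Suppose a phase uses index $i$, makes $q$ confirmations, and reduces the consistent weight from $W$ to $W'$. Let $\Gamma=\lg(W/W')$. Then $q\le c_i\Gamma$. Moreover $\Gamma\ge1$ unless the phase ends at a target.

*Proof:* The prediction $g$ agrees with $f$ at all points visited before the phase. Every member of $H$ differs from $y_i$ at $e_i$ or more points of $X_i$. For a consistent function these points remain unvisited until the phase ends. Thus step 3 can always be carried out, and $q\le n_i$.

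Let $z_j$ be the weight maximized at the $j$th evaluation of the phase. The sets of available points and of consistent functions only shrink, so $z_1\ge\dots\ge z_{q+1}\ge W'$. The $z_j$ are weights of disjoint sets, so $W\ge(q+1)W'$. Since $q\le n_i$, this gives
$$\Gamma\ge\lg(q+1)\ge q/\rho_i.$$

By averaging over $X_i$, each $z_j$ is at least a fraction $e_i/(n_i+e_i)$ of the weight that is consistent at the time. A confirmation removes the weight $z_j$. Hence
$$\Gamma\ge q\lg(1+e_i/n_i)\ge q\min(1,e_i/n_i).$$
The two inequalities together give $q\le c_i\Gamma$.

Finally, suppose the phase ends at $x$ with a non-target value $y\ne y_i$. At the start of the phase, the value $y$ had no more weight at $x$ than $g(x)=y_i$ did. Therefore $W'\le W/2$. □

**Theorem 2.2.** For every $k\ge1$ and every $f\in H$ with $P(f)\ge2^{-k}$,
$$T(A_P,f)\le3\Phi(k)+1.$$
If $h$ is injective, then also $T(A_P,f)\le2k+1$.

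*Proof:* The consistent weight starts at no more than 1 and never falls below $2^{-k}$, so the values $\Gamma$ sum to at most $k$. By Lemma 2.1 there are at most $k+1$ phases. Thus $T(A_P,f)\le k+1+Q$, where $Q$ is the total number of confirmations. We bound $Q$ in two ways, for any $t\in\{0,\dots,p\}$.

Phases with $i\le t$ make at most $S_t$ confirmations in all, because only $S_t$ points have the values $y_1,\dots,y_t$. All other phases have price at most $\rho_{t+1}$. Hence
$$Q\le S_t+k\rho_{t+1}. \tag{2.1}$$
With $t=0$ this proves the claim for injective $h$.

Now consider any one phase. If $e_i\ge1$ for some $i>t$, a price of at most $\rho_{t+1}$ is available. Otherwise $\sum_{i\le t}e_i\ge a$, so $e_i/n_i\ge a/S_t$ for some $i\le t$. Hence
$$Q\le k\max\{\rho_{t+1},\ 1,\ S_t/a\}. \tag{2.2}$$

Write $\Phi=\Phi(k)$, and take the largest $t$ with $\min(a,k)S_t/a\le\Phi$. Then $k\rho_{t+1}\le\Phi$, since otherwise the term $t+1$ in the definition of $\Phi$ would exceed $\Phi$. If $k\ge a$, inequality 2.1 gives $Q\le2\Phi$. If $k<a$, inequality 2.2 gives $Q\le\max(\Phi,k)$.

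Because $N-a\ge a$, the term $t=p$ in the definition of $\Phi$ shows that $\Phi\ge\min(k,N-a)$. If $k\le N-a$, then $k\le\Phi$, and so $T(A_P,f)\le3\Phi+1$. If $k>N-a$, then $T(A_P,f)\le N-a+1\le\Phi+1$. □

### 2.1 Discussion

Take $P$ to be the restriction of $P_U$ to $H$. Theorem 2.2 then gives one algorithm that finds a target of every $f\in H$ within $3\Phi(K(f))+1$ evaluations, without being told $K(f)$. For rankings it needs at most $2K(f)+1$ evaluations, against the $(N+1)/2$ of random search. No smoothness, locality, or absence of deception is assumed.

It may seem that one could defeat this algorithm by moving the optimum of a simple ranking to a secret location. But the value that was at the secret location must go somewhere else. If the two values are exchanged, then evaluating the old optimum returns the displaced value, which reveals the secret. Theorem 2.2 says that every rearrangement with a short description leaves some such trail.

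The refutation of a plurality hypothesis by greedily ordered queries, and the resulting gain of $\lg(q+1)$ bits, are taken from Moshkov [14] and Hegedüs [10]. What we add is the use of the histogram to supply the refutation, together with the choice by price. The next section shows that the resulting bound has the right order for every histogram.

## 3 Small Sets That Are Hard for Deterministic Search

In this section we construct a small subset of $H$ on which deterministic search needs $\Omega(\Phi(k))$ evaluations. A *piece of size $m$* consists of $m$ copies of one non-target value. We first choose the scale of the construction.

**Lemma 3.1.** Let $k\ge\lg N$. Suppose that a real $L\ge100$, an index $t$, and a positive integer $r$ satisfy $L\le k\rho_t$ and $rL\le2S_t$. Then there are positive integers $m$ and $M$ such that
$$Mm\ge L/200,\qquad M\lg(m+1)\le k,\qquad 50Mrm\le N-a,$$
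and the histogram contains $25Mr$ disjoint pieces of size $m$.

*Proof:* Let $m=\min(n_t,\lfloor L/100\rfloor)$ and $M=\lfloor L/(100m)\rfloor$. Then $L/200\le Mm\le L/100$, so $50Mrm\le S_t\le N-a$. If $m=n_t$, then $M\lg(m+1)\le L/\rho_t\le k$. Otherwise $M=1$, and $\lg(m+1)\le\lg N\le k$. The first $t$ plateaus supply $\sum_{i\le t}\lfloor n_i/m\rfloor\ge S_t/(2m)\ge25Mr$ pieces. □

**Layouts.** Suppose the histogram contains $M'r$ disjoint pieces of size $m$, and that $M'r(m+s)\le N$ for a positive integer $s$. Set aside $M'$ disjoint subsets of $X$, called *haystacks*. Arrange each as an array with $r$ rows and $m+s$ columns, and give each row its own piece. Divide the rest of the histogram into $M'$ lists of $rs$ values, called *payloads*, and one fixed value for each point outside the haystacks. We will always place every target value in a payload.

A member of $H$ is now specified by choosing $s$ *special columns* in each haystack, together with a bijection from haystacks to payloads. The special columns of a haystack hold its payload, in a fixed order. The other $m$ cells of each row hold that row's piece.

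An arbitrary bijection takes about $M'\lg M'$ bits to describe, which is more than we can afford. The next lemma provides cheaper ones. It uses random probing, as in a hash table. On-line matchings were used to control description length by Musatov, Romashchenko, and Shen [15].

**Lemma 3.2.** Suppose there are $9M$ clients and $M$ items, and at most $M/2$ distinct clients arrive one at a time. There is a rule that gives each arriving client an unused item and that produces at most $2^{36M}$ different partial assignments over all arrival sequences.

*Proof:* Give each client an infinite list of independent, uniformly random items. For a set $I$ of at most $M/2$ items, let $\ell_i(I)$ be the position of the first item outside $I$ on the list of client $i$. Then $\mathbf E[(3/2)^{\ell_i(I)}]\le3$. By Markov's inequality,
$$\Pr\Big[\sum_i\ell_i(I)>27M\Big]\le3^{9M}(2/3)^{27M}<2^{-M}.$$
We can therefore fix lists for which $\sum_i\ell_i(I)\le27M$ for every such $I$.

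Give each arriving client the first unused item on its list. If $I$ is the set of items eventually used, client $i$ is served at a position no later than $\ell_i(I)$. Recording position 0 for clients who never arrive, we describe the assignment by $9M$ non-negative integers with sum at most $27M$. There are at most $2^{36M}$ such sequences. □

**Theorem 3.3.** For every $k\ge\lg N$ there is a set $F\subseteq H$ with $|F|\le2^{76k}$ and $D(F)\ge\Phi(k)/800$.

*Proof:* Let $L=\Phi(k)$. If $L<100$, a single function suffices. Otherwise let $t$ attain the maximum in $\Phi$, and let $r=\lceil a/k\rceil$. Since $r\le2a/\min(a,k)$, we have $rL\le2S_t$. Take $m$ and $M$ from Lemma 3.1.

We use a layout with $9M$ haystacks and $s=\lceil a/(8Mr)\rceil$. It fits, because
$$9Mr(m+s)\le18Mrm+\tfrac98a\le\tfrac{9}{25}(N-a)+\tfrac98a\le N.$$
Since $8Mrs\ge a$, all target values can be placed in $8M$ of the payloads. Call the other $M$ payloads *safe*.

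Order the columns of a haystack cyclically. Call a set of $s$ columns *admissible* if it lies within $\min(2s,m+s)$ consecutive columns. There are at most $(m+s)4^s\le(m+1)8^s$ admissible sets. Any set of at most $m/2$ columns is disjoint from an admissible set. This is clear if $s\ge m$. Otherwise, by averaging, some $2s$ consecutive columns include at most $s$ of the given ones.

Apply Lemma 3.2 with the haystacks as clients and the safe payloads as items. Complete each resulting partial assignment to a bijection in some fixed way. Let $F$ consist of the functions that use one of these bijections and have an admissible set of special columns in every haystack. Using $M\le k$ and $Ms\le a/(8r)+M\le9k/8$, we obtain
$$\lg|F|\le36M+9M\lg(m+1)+27Ms\le76k.$$

We now answer the first $\lfloor Mm/4\rfloor$ evaluations of any deterministic algorithm. Outside the haystacks we give the fixed values. In a haystack we give the value of the row's piece, so long as at most $m/2$ distinct columns have been probed. When an evaluation would exceed this limit, we *open* the haystack. We choose an admissible set that avoids its previously probed columns, obtain a safe payload from Lemma 3.2, and answer according to these choices from then on.

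Opening a haystack takes more than $m/2$ evaluations in it. Hence at most $M/2$ haystacks are opened, as Lemma 3.2 requires, and no answer is a target value. At the end, choose in each unopened haystack an admissible set that avoids the probed columns, and complete the assignment. This gives a member $f$ of $F$ that agrees with all the answers. On $f$ the algorithm needs more than $Mm/4\ge L/800$ evaluations. □

## 4 Small Sets That Are Hard for Stochastic Search

Against a stochastic algorithm the function must be chosen in advance. The main task of this section is to find a distribution on only $2^{O(M)}$ permutations of $M$ points under which locating a given value takes $\Omega(M)$ evaluations. The uniform distribution on all $M!$ permutations would lose a logarithmic factor.

We obtain the permutations from random integer flows on an expander. Each flow carries one net unit from a known source to an unknown sink, hidden among random circulations. Expanders have long been used to make search problems hard for decision trees [13]. Here every instance must in addition encode an exact permutation.

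### 4.1 Expanders

A graph is a *$\gamma$-expander* if every set $I$ containing at most half of the vertices has at least $\gamma|I|$ edges leaving it. We use two known facts.

**Existence** [6]: There are constants $\Delta$ and $\gamma\in(0,1]$ such that, for all sufficiently large $\nu$, there is a $\gamma$-expander $G=(V,E)$ with $\nu$ vertices and maximum degree at most $\Delta$.

**Mixing** [17]: On a $(\gamma/2)$-expander with $n\ge2$ vertices and maximum degree at most $\Delta$, consider the walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays in place. Its $j$-step transition probabilities satisfy $|p_j(y,z)-1/n|\le\lambda^j$, where $\lambda=1-\gamma^2/(32\Delta^2)$.

Fix such a graph $G$. All constants below depend only on $\Delta$ and $\gamma$. The first lemma is a standard pruning argument (compare [4]).

**Lemma 4.1.** Suppose $q\le\gamma\nu/30$ edges of $G$ are deleted one at a time. There are vertex sets $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_q$ such that $B_j$ depends only on the first $j$ deletions, $|B_j|\le6j/\gamma\le\nu/5$, and the edges remaining after $j$ deletions induce a $(\gamma/2)$-expander on $V\setminus B_j$.

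*Proof:* Maintain a set $B$, initially empty. After each deletion, so long as the remaining graph on $V\setminus B$ has a set that violates $(\gamma/2)$-expansion, move the first such set into $B$. At all times, at most $(\gamma/2)|B|$ undeleted edges leave $B$.

If $|B|\le\nu/5$ before a move, then $|B|\le3\nu/5$ after it. At least $\gamma\min(|B|,\nu-|B|)\ge(2\gamma/3)|B|$ edges of $G$ then leave $B$. Thus after $j$ deletions $(2\gamma/3)|B|\le(\gamma/2)|B|+j$. This gives $|B|\le6j/\gamma\le\nu/5$, and the induction continues. □

The next lemma provides random paths with exponential intersection tails, in the sense of Benjamini, Pemantle, and Peres [5].

**Lemma 4.2.** There are constants $\eta>0$ and $\kappa\ge1$ with the following property. Let $u\ne v$ be vertices of a $(\gamma/2)$-expander of maximum degree at most $\Delta$. There is a distribution on simple paths from $u$ to $v$ such that the number $I$ of edges shared by two independent samples satisfies $\mathbf E[e^{\eta I}]\le\kappa$.

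*Proof:* Let the graph have $n$ vertices, and let $\ell$ be the least integer with $\lambda^\ell\le1/(2n)$. By Mixing, $p_j(y,z)$ lies between $1/(2n)$ and $3/(2n)$ when $j\ge\ell$, and is at most $3\lambda^{j-1}$ when $j\le\ell$.

Take a walk of $2\ell$ steps from $u$, conditioned to end at $v$, and erase its loops to obtain a path. Define the *depth* of time $i$ to be $\min(i,2\ell-i)$. At a time $i$ of depth $j$, the walk is at any given vertex $z$ with probability
$$\frac{p_i(u,z)\,p_{2\ell-i}(z,v)}{p_{2\ell}(u,v)}\le9\lambda^{j-1}.$$

For two independent walks, let $J$ be the greatest depth of a time at which either walk occupies a vertex visited by the other. The walks share at most $2(J+1)$ vertices, so $I\le2(J+1)$. There are at most $8(j+1)$ ordered pairs of times whose greater depth is $j$. Hence $\Pr[J=j]\le72(j+1)\lambda^{j-1}$. Choosing $\eta$ so that $e^{2\eta}=\lambda^{-1/2}$, we may take
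$$\kappa=\sum_{j\ge0}72(j+1)\lambda^{j-1}\lambda^{-(j+1)/2}<\infty.\qquad\square$$

### 4.2 Hiding the Sink of a Flow

Orient the edges of $G$ arbitrarily, and fix a source vertex $o$. A *flow* is any $\varphi\in\mathbb Z^E$. Let $\partial\varphi(z)$ be the inflow minus the outflow at $z$. We say that $\varphi$ *has sink $v$* if $\partial\varphi=1_v-1_o$, where $1_v$ is the indicator vector of $v$. The case $v=o$ is allowed. Define
$$w(\varphi)=e^{-\eta\|\varphi\|_2^2/2},\qquad Z(\sigma)=\sum_{\varphi:\ \partial\varphi=\sigma}w(\varphi)\quad(\sigma\in\mathbb Z^V).$$
Let $\mu_v$ be the distribution proportional to $w$ on the flows with sink $v$. Let $\mu$ be obtained by choosing $v$ uniformly and then sampling from $\mu_v$.

A *$q$-reader* is a deterministic procedure that, given any flow, adaptively reads its values on exactly $q$ distinct edges.

The following proof adapts two known ideas. One is the second moment calculation for a path hidden in Gaussian noise [3]. The other is to compare two inputs according to which solution is approached first, as in Aaronson's relational adversary method [1].

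**Lemma 4.3.** Let $q\le\gamma\nu/30$. Under $\mu$, the probability that a $q$-reader reads every edge at the sink is at most $4\kappa\sqrt{q/(\gamma\nu)}$.

*Proof:* Regard edges as deleted when they are read, and form the sets $B_j$ of Lemma 4.1. A vertex whose edges have all been read belongs to $B_q$, since an expander has no isolated vertex. It therefore suffices to bound the probability $\alpha$ that the sink belongs to $B_q$.

Let $\tau$ be a possible record of the first $j$ edges read and their values. Define $Z_\tau(\sigma)$ like $Z(\sigma)$, but summing only over flows that agree with $\tau$. Let $u\ne v$ lie outside $B_j$, and put $\delta=1_v-1_u$. We claim that for every $\sigma$,
$$Z_\tau(\sigma)^2\le\kappa\,Z_\tau(\sigma-\delta)\,Z_\tau(\sigma+\delta). \tag{4.1}$$

To see this, apply Lemma 4.2 to the unread graph on $V\setminus B_j$. View two independent paths from $u$ to $v$ as unit flows $\xi$ and $\xi'$. They vanish on the edges that have been read, they satisfy $\partial\xi=\partial\xi'=\delta$, and $\mathbf E[e^{\eta\langle\xi,\xi'\rangle}]\le\kappa$. Expanding the squares gives
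$$\frac{w(\varphi+\xi)\,w(\varphi+\xi')}{w(\varphi)}=w(\varphi+\xi+\xi')\,e^{\eta\langle\xi,\xi'\rangle}.$$
Let $\varphi$ range over the flows that agree with $\tau$ and have $\partial\varphi=\sigma-\delta$. Translation by $\xi$ maps these bijectively to the flows counted by $Z_\tau(\sigma)$, and translation by $\xi+\xi'$ maps them bijectively to those counted by $Z_\tau(\sigma+\delta)$. By the Cauchy-Schwarz inequality,
$$\begin{aligned}
Z_\tau(\sigma)^2=\Big(\sum_\varphi\mathbf E[w(\varphi+\xi)]\Big)^2
&\le Z_\tau(\sigma-\delta)\sum_\varphi\frac{\mathbf E[w(\varphi+\xi)\,w(\varphi+\xi')]}{w(\varphi)}\\
&=Z_\tau(\sigma-\delta)\,Z_\tau(\sigma+\delta)\,\mathbf E[e^{\eta\langle\xi,\xi'\rangle}].
\end{aligned}$$
This proves inequality 4.1.

Next we show that for all $\sigma$ and $v$,
$$Z(\sigma)\le Z(0)\qquad\text{and}\qquad Z(1_v-1_o)\ge Z(0)/\sqrt\kappa. \tag{4.2}$$
By Poisson summation, the function $\widehat w(\theta)=\sum_{j\in\mathbb Z}e^{-\eta j^2/2}e^{\mathrm ij\theta}$ is positive. By orthogonality,
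$$Z(\sigma)=(2\pi)^{-\nu}\int_{[0,2\pi]^V}e^{-\mathrm i\langle\sigma,\theta\rangle}\prod_{(y,z)\in E}\widehat w(\theta_z-\theta_y)\,d\theta,$$
which gives the first inequality. The second is trivial for $v=o$. For $v\ne o$ it follows from inequality 4.1 with the empty record, $\sigma=0$, and $u=o$, since $Z(-\delta)=Z(\delta)$.

For $u\ne v$, let $\mathcal E_{uv}$ be the event that for some $j<q$ we have $u,v\notin B_j$ and $u\in B_{j+1}$. Let $\mathcal E_{uu}$ be empty. The record of the first $j$ readings determines which edge is read next, and so it determines $B_{j+1}$. Thus $\mathcal E_{uv}$ is a disjoint union of events of the form "the record begins with $\tau$", and inequality 4.1 applies to each of these $\tau$.

Take $\sigma=1_u-1_o$, so that $\sigma+\delta=1_v-1_o$. Take square roots in inequality 4.1, sum over these $\tau$, and apply Cauchy-Schwarz again. The result is
$$\big(Z(\sigma)\,\mu_u(\mathcal E_{uv})\big)^2\le\kappa\,Z(\sigma-\delta)\,Z(\sigma+\delta)\,\mu_v(\mathcal E_{uv}).$$
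By inequalities 4.2, it follows that
$$\mu_u(\mathcal E_{uv})^2\le\kappa^2\mu_v(\mathcal E_{uv})\le\kappa^2\mu_v(u\in B_q). \tag{4.3}$$

Now average over independent uniform $u$ and $v$. Put $\varepsilon=6q/(\gamma\nu)\le1/5$, so that always $|B_q|\le\varepsilon\nu$. The right side of inequality 4.3 averages to at most $\kappa^2\varepsilon$. The event $\mathcal E_{uv}$ occurs whenever $u\in B_q$ and $v\notin B_q$, so $\mu_u(\mathcal E_{uv})$ averages to at least $(1-\varepsilon)\alpha$. By convexity, $(1-\varepsilon)^2\alpha^2\le\kappa^2\varepsilon$, which implies the lemma. □

### 4.3 From Flows to Functions

**Lemma 4.4.** For every $M\ge1$ there is a distribution on $2^{O(M)}$ permutations $\pi$ of $\{1,\dots,M\}$ under which every deterministic algorithm needs $\Omega(M)$ evaluations of $\pi$, on average, to obtain the value 1.

*Proof:* For bounded $M$ a single permutation suffices, so we may assume that $M$, and the number $\nu$ chosen below, are large.

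We first bound the size of a typical flow. By inequalities 4.2 and $Z(0)\ge1$,
$$\mathbf E_\mu\big[e^{\|\varphi\|_1}\big]\le\sqrt\kappa\,\Big(\sum_{j\in\mathbb Z}e^{|j|-\eta j^2/2}\Big)^{|E|}.$$
Hence there is a constant $\beta$ such that $\|\varphi\|_1\le\beta\nu$ with probability at least $3/4$. Call such flows *small*. Since $|E|\le\Delta\nu/2$, there are $2^{O(\nu)}$ small flows.

By Lemma 4.3 we can choose a constant $\varepsilon_0\in(0,\gamma/30]$ such that, for $q=\lfloor\varepsilon_0\nu\rfloor$, every $q$-reader reads all edges at the sink with probability at most $1/4$. Choose a constant integer $\omega\ge4\Delta\beta/\varepsilon_0$, and put $\nu=\lfloor M/(\omega\Delta)\rfloor$. The label set
$$\Lambda=\{*\}\cup(E\times\{1,\dots,\omega\})$$
has at most $M$ elements. Identify it with a subset of $\{1,\dots,M\}$, with $*=1$.

Given a flow $\varphi$ with sink $v$, replace each edge $e$ by $|\varphi_e|$ parallel arcs, labeled $(e,1),\dots,(e,|\varphi_e|)$ and directed with the flow. Add an arc labeled $*$ from $v$ to $o$. Every vertex now has equal in-degree and out-degree. At each vertex, match incoming to outgoing arcs in the order of their labels. This gives every arc a successor, and the successor map is a permutation of the arcs.

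Let $\pi_\varphi$ send an arc with label in $\Lambda$ to the next arc on its cycle that has label in $\Lambda$. Let it fix all other elements of $\{1,\dots,M\}$. Then $\pi_\varphi$ is a permutation. Our distribution is that of $\pi_\varphi$, where $\varphi$ is drawn from $\mu$ conditioned on being small.

We now simulate evaluations of $\pi_\varphi$ by reading edges. To *inspect* a vertex is to read all of its edges. This reveals whether the vertex is the sink, and hence reveals the matching there. To evaluate $\pi_\varphi$ at $(e,i)\in\Lambda$, read $e$. If the arc exists, inspect its head, and continue to follow successors and inspect their heads until a label in $\Lambda$ is reached. For the arc $*$, begin by inspecting $o$. Points outside $\Lambda$ require no reading. An evaluation can return $*$ only after the sink has been inspected.

In each evaluation, every inspected vertex after the first is an endpoint of an edge with $|\varphi_e|>\omega$. A small flow has at most $\beta\nu/\omega$ such edges. Thus, on a small flow, $Q=\lfloor\varepsilon_0\nu/(2\Delta+2)\rfloor$ evaluations read at most
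$$(\Delta+1)Q+2\Delta\beta\nu/\omega\le\varepsilon_0\nu$$
distinct edges.

Any algorithm therefore yields a $q$-reader, which simulates its first $Q$ evaluations and halts after reading $q$ edges. If the simulation ends early, or the values read fit no flow with a sink, the reader spends its remaining readings arbitrarily. Whenever the flow is small and the algorithm obtains $*$ within $Q$ evaluations, the reader inspects the sink. Under our distribution the algorithm thus succeeds within $Q$ evaluations with probability at most $(1/4)/(3/4)=1/3$. Its average time is at least $\frac23(Q+1)=\Omega(M)$. □

**Theorem 4.5.** There are absolute constants $C,c>0$ such that, for every $k\ge\lg N$, there is a set $F\subseteq H$ with $|F|\le2^{Ck}$ and $R(F)\ge c\,\Psi(k)$.

*Proof:* Let $L=\Psi(k)$. As before, we may assume $L\ge100$. Apply Lemma 3.1 with $r=a$ and with the index $t$ that attains the maximum in $\Psi$. Use a layout with $M$ haystacks, each with one special column. It fits because $Ma(m+1)\le2Mam\le N$. Let payload 1 consist of the $a$ target values.

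Give haystack $i$ the payload $\pi(i)$, where $\pi$ is drawn as in Lemma 4.4. Choose the special columns uniformly and independently. The resulting distribution is supported on a set $F$ of at most $2^{O(M)}(m+1)^M=2^{O(k)}$ functions. It suffices to bound the average time of each deterministic algorithm $A$ under this distribution.

Say that $A$ *hits* a haystack if it probes the special column at or before the time it finds a target. For any fixed choice of special columns, $A$ can be simulated by evaluating $\pi(i)$ when haystack $i$ is first hit. The simulation ends by obtaining the value 1. By Lemma 4.4, the expected number of haystacks hit is $\Omega(M)$.

Now fix a haystack $i$, and condition on $\pi$ and on the other special columns. Consider the run in which every probe of haystack $i$ is answered with the value of the row's piece, stopped when a target is found or $X$ is exhausted. Suppose this run probes $b\le m+1$ distinct columns of haystack $i$. The true run agrees with it until the special column is probed. So haystack $i$ is hit with probability $b/(m+1)$, and the expected number of evaluations made in it is at least
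$$\sum_{j=1}^{b}\Big(1-\frac{j-1}{m+1}\Big)\ge\frac b2=\frac{m+1}{2}\,\Pr[\text{haystack }i\text{ is hit}].$$
Removing the conditioning and summing over $i$ gives an average time of $\Omega(Mm)=\Omega(L)$. □

## 5 Functions of Bounded Description Length

We can now replace the qualitative conclusion of the Hashing theorem with the cost of search.

**Theorem 5.1 ("Plateau theorem").** There are an absolute constant $c>0$ and a constant $C_U$, depending only on the machine $U$, with the following property. Let $h$ be any function on $N$ points with $1\le a\le N/2$ targets, and let $k\ge\max\{2K(h),\,C_U\lg N\}$ be an integer. Then
$$c\,\Phi(k)\le D(H_k)\le3\Phi(k)+1,$$
$$c\,\Psi(k)\le R(H_k)\le\min\Big\{3\Phi(k)+1,\ \frac{N+1}{a+1}\Big\}.$$
One deterministic algorithm attains the bound $3\Phi(k)+1$ for all $k$ simultaneously. The two bounds on $R(H_k)$ differ by a factor $O(\min(a,k))$. They differ by an absolute constant factor if all plateaus have the same size.

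*Proof:* The upper bounds come from Theorem 2.2 with the weights $P_U$, and from random search.

For the lower bounds, let $j=\lfloor k/4\rfloor$. Given $h$ and $a$, we can compute $D(F)$ and $R(F)$ for every nonempty $F\subseteq H$. Indeed, only finitely many deterministic algorithms need be considered, and $R(F)$ is the value of a finite matrix game with integer entries. So from $h$, $a$, and $j$ we can compute the first set of at most $2^j$ functions that maximizes $D$, and likewise the first that maximizes $R$. A member $f$ of either set is specified by $j$ further bits. Hence
$$K(f)\le K(h)+j+O(\lg k+\lg N)\le k,$$
provided that $C_U$ is large enough. Both sets therefore lie in $H_k$.

Let $C'$ be the larger of 76 and the constant $C$ of Theorem 4.5. If $C_U$ is large enough, then $j/C'\ge k/(5C')\ge\lg N$. Applying Theorems 3.3 and 4.5 with the parameter $k/(5C')$ shows that the two maxima are $\Omega(\Phi(k))$ and $\Omega(\Psi(k))$ respectively, with absolute constants.

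Finally, $1\le\Psi(k)\le\Phi(k)\le\min(a,k)\Psi(k)$. If all plateaus have the same size, then $\Phi(k)\le k\rho_1$ and $\Psi(k)=\min\{k\rho_1,(N-a)/a\}$, so the upper bound on $R(H_k)$ is at most $4\Psi(k)$. □

We now prove the special case described in the introduction.

**Theorem 5.2.** Under the hypotheses of Theorem 5.1, suppose that $a=1$. Let $u$ be the least index with $\sum_{i\le u}\lg(n_i+1)\ge k$, or $u=p$ if there is none. Then $D(H_k)$ and $R(H_k)$ are both $\Theta(n_1+\dots+n_u)$.

*Proof:* Here $\Phi(k)=\Psi(k)$, and we show that this common value $\Phi$ lies between $S_u/3$ and $S_u$. The terms with $t\le u$ in the definition of $\Phi$ are at most $S_u$. For $t>u$ we have $k\rho_t\le\sum_{i\le u}\rho_i\lg(n_i+1)=S_u$. Hence $\Phi\le S_u$.

Conversely, take the largest $t$ with $S_t\le\Phi$. As in Theorem 2.2, $k\rho_{t+1}\le\Phi$. Also $\sum_{i\le u}\lg(n_i+1)\le k+\lg N\le2k$. Therefore $S_u\le S_t+2k\rho_{t+1}\le3\Phi$. □

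For any number of targets, a single parameter describes the cost to within a factor $O(k)$.

**Theorem 5.3.** Under the hypotheses of Theorem 5.1, let $d$ be the largest integer with $\sum_i\lfloor n_i/d\rfloor\ge a$. Then
$$cd\le R(H_k)\le D(H_k)\le12kd+1.$$

*Proof:* Let $t$ be the last index with $n_t\ge d$. Then $S_t\ge ad$, and $k\rho_t\ge n_t\ge d$ because $k\ge\lg N$. Hence $\Psi(k)\ge d$.

Now let $t$ be arbitrary. If $n_t\le d$, then $k\rho_t\le kd$. If $n_t>d$, then
$$S_t\le2(d+1)\sum_{i\le t}\lfloor n_i/(d+1)\rfloor<4da.$$
Hence $\Phi(k)\le4kd$, and Theorem 5.1 gives the result. □

The number $d$ is the largest size for which every target can be given its own haystack of equal values. When $k$ is polynomial in $\lg N$, polynomially many evaluations thus suffice if and only if $d$ is polynomial. In this sense the needle in a haystack is the only obstacle to optimizing compressible functions with a known histogram.

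Table 1 illustrates Theorem 5.1. The first three rows have plateaus of equal size, and the last two have a unique optimum. For OneMax we use the fact that its $\lceil\sqrt{\lg N}\rceil$ largest plateaus each have $\Theta(N/\sqrt{\lg N})$ points.

**Table 1.** Cost of search to within constant factors, for $k$ as in Theorem 5.1. In the third row, $\ell=N/|Y|$ is an integer and $|Y|\ge2$

| Function $h$ | Random search | $R(H_k)$ | $D(H_k)$ |
|---|---|---|---|
| Ranking | $N$ | $\min\{k,N\}$ | $\min\{k,N\}$ |
| Ranking, best $a$ points are targets | $N/a$ | $\min\{k,N/a\}$ | $\min\{k,N\}$ |
| $x\bmod\lvert Y\rvert$ | $\lvert Y\rvert$ | $\min\{\frac{k\ell}{\lg(\ell+1)},\lvert Y\rvert\}$ | $\min\{\frac{k\ell}{\lg(\ell+1)},k\lvert Y\rvert,N\}$ |
| OneMax | $N$ | $\min\{kN/(\lg N)^{3/2},N\}$ | $\min\{kN/(\lg N)^{3/2},N\}$ |
| Needle in a haystack | $N$ | $N$ | $N$ |

The third row is the hashing function with which Streeter illustrated his theorem. For $n$-bit chromosomes and $m$-bit fitness values, with $1\le m\le n$, it gives
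$$R(H_k)=\Theta\Big(\min\Big\{2^m,\ \frac{k\,2^{n-m}}{n-m+1}\Big\}\Big).$$
There is a threshold at $m=n/2$. If $m\le n/2$, as in all three of Streeter's numerical examples, random search is optimal in the worst case to within a constant factor, even though No Free Lunch fails. If $m\ge(1/2+\varepsilon)n$ for a fixed $\varepsilon>0$ and $k$ is polynomial in $n$, the gain over random search is exponential in $n$.

The first row shows a similar distinction. For rankings, the Hashing theorem rules out No Free Lunch until $k$ is about $N\lg N$. The worst-case gain, however, has already fallen to a constant factor when $k$ is of order $N$.

## 6 Limitations

Our algorithm is given the histogram, and some such knowledge is necessary. Let $f_j$ agree with the identity on $X$ except that $f_j(j)=N$. These $N$ functions are injective and have description length $O(\lg N)$, yet finding the maximum takes $(N+1)/2$ evaluations on average over $j$. Partial knowledge can be used as follows. Give the candidate histograms weights of total at most 1, and interleave their algorithms, scheduling step $j$ for a histogram of weight $z$ at time $j/z$. This multiplies the bound of Theorem 2.2 by at most the reciprocal of the weight of the true histogram.

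We count evaluations and ignore other computation. With the weights $P_U$, the algorithm is a finite table for each $H$, but we give no way to compute that table. The obstruction for computable algorithms found in [9] still applies. The algorithm is computable if the weights are, for example, uniform on the members of $H$ that have circuits of a given size. Even then, if pseudorandom permutations exist, no polynomial-time algorithm can optimize all rankings that have polynomial-size circuits.

Our upper bounds hold for each function, and hence under every distribution on $H_k$. Our lower bounds concern the worst case. We have not proved them for the uniform average over $H_k$, or for $k$ below the range of Theorem 5.1, and their constants are small.

Finally, we have not determined $R(H_k)$ to within a constant factor when there are many targets and the plateaus have very different sizes. Our bounds can then differ by a factor of order $\min(a,k)$. We do not know whether $R(H_k)=O(\Psi(k))$ always holds.

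## 7 Summary and Conclusions

We have determined, to within a constant factor, the worst-case cost of deterministic search among the compressible members of a permutation closure. The result covers every histogram in which at most half the points are targets, and every description length in the range of Theorem 5.1. We have done the same for stochastic search when the number of targets is bounded or the plateaus have equal size. A single Bayesian algorithm attains the deterministic bound. Once the histogram is known, a short description can be worth anything from a constant factor to an exponential one, and the sizes of the plateaus decide which.
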